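# The Price of a Byzantine Majority: Near-Tight Bounds for Convex Distributed Learning with an Inexact Validation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server can resist a Byzantine majority by scoring updates on auxiliary data. Pan et al. (USENIX Security 2020) propose such a defense. They state that, if one of the $n$ workers is never corrupted, its error after $T$ rounds is $O(T^{-1/2})+\delta$, where $\delta$ bounds the gap between the validation loss and the true loss.

We determine the best dimension-free error in an oracle model of this setting. The true loss is smooth and convex. The server broadcasts one point per round, and benign workers return unbiased gradients with bounded second moment. The validation loss is a black box within $\delta$ of the true loss, and need not be convex or smooth. With one permanently benign worker, the optimal error is
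$$\Theta\big(T^{-1/2}+\delta+\min\{\sqrt\delta,\ (n\delta/T)^{1/3}\}\big),$$
so no defense in this model attains the stated bound.

If only a changing fraction $1/k\le1/2$ of the workers is benign, the error floor itself rises. With polynomially many rounds and queries it is $\min\{(k\delta^2)^{1/5},\delta^{1/4}\}$ up to logarithmic factors, although exponentially many still give $O(\delta)$.

## 1 Introduction

Robust aggregation rules such as Krum [2] need most workers to be benign. Beyond that point, the server needs information of its own. The Gradient Aggregation Agent (GAA) of Pan et al. [1] uses the loss on a *quasi-validation set*, drawn from a distribution near the true one, to decide how much credit each worker receives.

The analysis of GAA contains two striking features. Its error bound does not grow with the number of workers, even when all but one are Byzantine. Also, the distribution shift enters only through an additive term $\delta$. The analysis assumes that one fixed worker is never corrupted, although one experiment [1, §6.5] lets every worker change roles.

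This raises two questions. Can any defense attain the stated bound when the validation loss is only known to be $\delta$-accurate? And does it matter whether the benign worker stays the same?

**Our Work.** We answer both questions for smooth convex losses of unrestricted dimension. The server broadcasts one point per round and has black-box access to the validation loss. The bounds in [1] contain no sampling error for the validation set, so we give the server the exact mean loss under the quasi-validation distribution. Our defenses use only its values. Our lower bounds also allow its derivatives.

**Contributions.** In this model we prove the following.

- With a permanently benign worker, we find the optimal error up to constants for all $n\ge2$, $T\ge1$ and $\delta\le1/8$ (Theorem 1). Error $O(\delta)$ takes $\Theta(n/\delta^2)$ rounds, rather than $O(1/\delta^2)$.
- With a changing benign set of at most half the workers, we find the error floor of polynomial-budget defenses up to logarithms (Theorem 2). It is $\delta^{2/5}$ already for two workers, and it saturates at $\delta^{1/4}$.
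- We give matching defenses. One rests on the observation that a worker's leave-one-out contribution to the validation loss certifies progress for that worker.

## 2 Background and Preliminaries

**Gradient-based Distributed Learning.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$, $\Pi$ the projection onto it, and $|\cdot|$ the Euclidean norm. The parameter space is $\mathcal X=2\mathbb B$ and the true loss is $f:\mathcal X\to\mathbb R$. In round $t$ the server broadcasts $\theta_t\in\mathcal X$, and each worker $i$ submits a vector $V_t^i$. The letters $c,C$ denote positive absolute constants.

**Definition 1** (Benign Worker). A worker is *benign* in round $t$ if $\mathbb EV_t^i=\nabla f(\theta_t)$ and $\mathbb E|V_t^i|^2\le1$. Both expectations are conditional on the past, on $\theta_t$ and on the current roles.

**Definition 2** (Validation Loss). A measurable function $\tilde f:\mathcal X\to\mathbb R$ is *$\delta$-accurate* if $|\tilde f-f|\le\delta$ everywhere. Throughout, $0<\delta\le1/8$.

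Suppose $f$ and $\tilde f$ are the means of a loss $\ell(\theta,z)$ under the true distribution $\mathcal D$ and a quasi-validation distribution $P$. Pinsker's inequality gives accuracy $\delta=\sqrt2\|\ell\|_\infty\sqrt{\mathrm{KL}(P\|\mathcal D)}$, which is the shift term in [1]. Conversely, a KL bound implies nothing more about $\tilde f$, up to constants.

**Proposition 1.** *Every $\delta$-accurate pair $(f,\tilde f)$ arises in this way with $\mathrm{KL}(P\|\mathcal D)\le\delta^2$ and $\|\ell\|_\infty\le\|f\|_\infty+1$.*

*Proof.* Let $z\in\{\pm1\}$ have mean $0$ under $\mathcal D$ and mean $\delta$ under $P$. Put $\ell=f+z(\tilde f-f)/\delta$. Then $\mathrm{KL}\le\chi^2=\delta^2$. ∎

## 3 Security Settings

### 3.1 Threat Model

In each round the adversary assigns roles before the submissions are drawn. Byzantine submissions are arbitrary and may depend on the benign workers' current randomness. The server does not see the roles. We consider two adversaries.

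- **Anchored.** Some fixed worker is benign in every round. This is Assumption 2 of [1].
- **Moving.** At least $h$ workers are benign in each round, but the set may change. Here $1\le h\le n/2$ is known, and $k=n/h$.

### 3.2 Previous Defenses

**GAA** [1] is stated to have error $O(T^{-1/2})+\delta$ against an anchored adversary, for fixed regularity parameters and batch size.

**Zeno** [3] ranks submissions by the decrease they produce in a server-side loss. Our Algorithm 4 is a variant of this idea.

**Bant and AutoBant** [4] tolerate a changing, nonempty benign set. Their analysis assumes a smooth validation loss and controls the error of its *gradient*, which Definition 2 does not provide.

**Semi-verified aggregation** [5], following [6], uses a trusted gradient estimate on a subspace where the submissions have large variance. It is minimax optimal for a mean estimation problem. Our Algorithm 3 adapts the subspace idea to inexact values.

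To our knowledge, neither of the optimal errors in Table 1 was known.

**Table 1:** Dimension-free error with a $\delta$-accurate validation loss.

| Adversary | Stated in [1] | Optimal in our model |
|---|---|---|
| Anchored, $T$ rounds | $T^{-1/2}+\delta$ | $T^{-1/2}+\delta+\min\{\sqrt\delta,(n\delta/T)^{1/3}\}$ |
| Moving, polynomial budget | not covered | $\min\{(k\delta^2)^{1/5},\delta^{1/4}\}$, up to logarithms |
| Moving, unlimited budget | not covered | $\delta$ |

## 4 Defense with an Inexact Validation Loss

### 4.1 Overview

**4.1.1 Security Assumptions.**

**Assumption A.** The loss $f$ is convex, $\nabla f$ is 1-Lipschitz, and $|\nabla f|\le1$. The minimum $f^*$ is attained at some $\theta^*\in\mathbb B$.

**Assumption B.** The server is secure and knows $\delta$. It learns about $f$ only from $T$ rounds and from $Q$ adaptive queries in $\mathcal X$ to a $\delta$-accurate $\tilde f$. A query returns the value of $\tilde f$ and whichever derivatives exist at that point.

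**4.1.2 Defender's Goals.** A randomized defense *has error $\varepsilon$* if its output $\hat\theta\in\mathcal X$ satisfies $f(\hat\theta)-f^*\le\varepsilon$ with probability at least $2/3$. This must hold in every dimension, for every instance and every allowed adversary. Computation is unrestricted.

### 4.2 Defending against an Anchored Adversary

The server keeps a virtual model $z^i$ for each worker. Training these models one at a time would cost a factor $n$. The aim is to find one broadcast point that is useful for many of them.

For a multiset $S$ of workers, let $\bar z_S$ be the mean of their models. Let $S-i$ denote $S$ with one copy of $i$ removed. The *leave-one-out contribution* of $i\in S$ is
$$\mu_i(S)=|S|\,\tilde f(\bar z_S)-(|S|-1)\,\tilde f(\bar z_{S-i}),$$
where the last term is zero if $|S|=1$.

**Algorithm 1** (Leave-One-Out Credits; parameter $\varepsilon\in[\delta,\sqrt\delta]$). Put $b=\lfloor\varepsilon/\delta\rfloor$. Split the workers into $\lceil n/b\rceil$ teams of size at most $b$. Set all $z^i=0$ and all counters $\tau_i=0$. For each team in turn, repeat the following $\lceil20/\varepsilon^2\rceil$ times.

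1. Give the team's members credits $\alpha_i\propto\exp(-\tau_i/(2b\varepsilon^2))$ that sum to 1. Let $M$ contain $\lfloor2b\alpha_i\rfloor$ copies of $i$.
2. Start from $S=M$ and write $\lambda_S=\varepsilon\sqrt{|M|/|S|}$. While some $i\in S$ has $\mu_i(S)<\tilde f(\bar z_M)-2\varepsilon+\lambda_S$, replace $S$ by $S-i$.
3. Broadcast $\bar z_S$. For each distinct $i\in S$, set $z^i\leftarrow\Pi(z^i-\lambda_SV^i)$ and $\tau_i\leftarrow\tau_i+\lambda_S^2$.

Among all points $\bar z_M$ formed in Step 2, output one with the smallest validation loss.

For errors above $\sqrt\delta$, a Frank–Wolfe search serves all workers at once.

**Algorithm 2** (Shared Search). Start from $x=z^1=\dots=z^n=0$. In each of $T$ rounds:

1. While some $x'=x+\sqrt\delta(z^i-x)$ has $\tilde f(x')\le\tilde f(x)-\delta$, set $x\leftarrow x'$.
2. Broadcast $x$, and set $z^i\leftarrow\Pi(z^i-V^i/\sqrt T)$ for every $i$.

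Output the mean of the broadcast points.

### 4.3 Defending against a Moving Adversary

Virtual models are no longer reliable, since every worker may be corrupted at times. The server instead uses the submissions only to learn a subspace, and optimizes within it using validation values.

**Algorithm 3** (Subspace Learning; for $k\le\delta^{-3/4}$). Put
$$\varepsilon=(k\delta^2)^{1/5},\quad m=\lceil k/\varepsilon^2\rceil,\quad \rho=\sqrt\varepsilon,\quad T=\lceil m^2/\varepsilon^2\rceil.$$
Start from $x=0$, the subspace $W=\{0\}$ and the matrix $\Gamma=0$. In each round:

1. Draw $U$ and $U'$ uniformly from the unit ball and unit sphere of $W$ (both are zero if $W=\{0\}$). Broadcast $x+\rho U$.
2. Put $\hat g=\frac{\dim W}{\rho}\big(\tilde f(x+\rho U')-\tilde f(x)\big)U'$ and set $x\leftarrow\Pi\big(x-\hat g/(3m\sqrt T)\big)$.
3. Let $r_i$ be the projection of $V^i/|V^i|$ onto $W^\perp$, with $r_i=0$ if $V^i=0$. Add $\frac1n\sum_ir_ir_i^\top$ to $\Gamma$.
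4. While $\Gamma$ has a unit eigenvector $u$ with eigenvalue $\nu\ge T/m$, add $u$ to $W$ and subtract $\nu uu^\top$ from $\Gamma$.

Output the mean of the values of $x$ at the start of the rounds.

**Algorithm 4** (Greedy Selection; for $k>\delta^{-3/4}$). Let $\phi=\operatorname{dist}(\cdot,\mathbb B)^2$ and start from $x=0$. In each of $\lceil1/\delta\rceil$ rounds, broadcast $x$. The candidates are $0$ and those points $x-\sqrt\delta(V^i+\nabla\phi(x))$ that lie in $\mathcal X$. Move to a candidate minimizing $\tilde f+\phi$. Output the mean of the broadcast points.

### 4.4 Analytical Results

All results are under Assumptions A and B. The proofs are in Appendix A.

**4.4.1 Optimal Error with an Anchored Adversary.**

**Theorem 1.** *For $n\ge2$ and $T\ge1$, put*
$$\mathcal R=T^{-1/2}+\delta+\min\{\sqrt\delta,\ (n\delta/T)^{1/3}\}.$$

*(a) Some defense has error $C\mathcal R$ with $T$ rounds and $O(nT/\delta)$ value queries.*

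*(b) For any finite $Q$, no defense with $T$ rounds and $Q$ queries has error $c\mathcal R$. This holds even with fixed roles, in dimension $O(n+\delta^{-2}\log(T+Q+1))$.*

**Corollary 1.** *Fix a sufficiently large constant $a$. For all sufficiently small $\delta$, the number of rounds needed for error $a\delta$ is $\Theta(n/\delta^2)$.*

Intuitively, at accuracy $\varepsilon\le\sqrt\delta$ one broadcast can serve about $\varepsilon/\delta$ workers, and each worker needs about $1/\varepsilon^2$ useful broadcasts. For example, take $\delta=T^{-1/2}$ and $n\ge T^{3/4}$. The bound stated in [1] is then $O(T^{-1/2})$, while the optimal error is $\Theta(T^{-1/4})$.

**4.4.2 Optimal Error with a Moving Adversary.**

**Theorem 2.** *Let $k=n/h\ge2$.*

*(a) Some defense has error $C\min\{(k\delta^2)^{1/5},\delta^{1/4}\}$ with $O(\delta^{-3})$ rounds and $O(\delta^{-3}+n/\delta)$ value queries.*

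*(b) Let $N\ge1$ and $L=4\ln(N/\delta)$, and suppose $L\le\delta^{-1/3}$. No defense with $T+Q\le N$ has error*
$$c\min\{(k\delta^2/L)^{1/5},\ (\delta/L)^{1/4}\}.$$
*This holds even if all submissions have norm at most 1.*

*(c) Some defense has error $C\delta$ with $n^{O(1/\delta^2)}$ rounds and queries. No defense has error $c\delta$.*

**Corollary 2.** *For fixed $n$ and $h$, as $\delta\to0$, the best error with a budget polynomial in $1/\delta$ is $\delta^{2/5}$ up to a logarithmic factor.*

By Proposition 1, this also describes bounded losses with KL shift $\kappa$, when the server queries the mean validation loss. Removing the permanently benign worker raises the polynomial-budget floor from $\kappa^{1/2}$ to about $\kappa^{1/5}$.

## 5 Overview of Attacks

### 5.1 The Congestion Attack

Each worker acts as though the true loss were a different function. Worker $i$'s function reveals the direction of its minimizer only where coordinate $i$ is at least of order $\delta/\varepsilon$. A common convex term hides this information at points far from the $\ell_1$ ball. One broadcast therefore tests only $O(\varepsilon/\delta)$ workers. Until the direction is revealed, all the functions agree with the validation loss to within $\delta$ wherever the server is likely to look. This gives Theorem 1(b).

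### 5.2 The Menu Attack

The workers jointly submit a random *menu* of vectors whose distribution does not depend on the minimizer. The benign worker's choice from the menu is an unbiased gradient. The Byzantine workers submit the remaining entries, so the choice is invisible.

A menu of size about $k$ hides a direction with $1/\varepsilon^2$ nonzero coordinates among about $k/\varepsilon^2$. We build a smooth convex loss that falls by $\varepsilon$ along this direction. At any fixed point, its value varies with the direction by only about $\varepsilon^{5/2}/\sqrt k+\varepsilon^4$. Equating this with $\delta$ gives both exponents in Theorem 2(b).

## 6 Discussion

**On Assumption B.** The lower bounds use validation losses that are neither convex nor uniformly smooth. A convex $\tilde f$ could be minimized to error $O(\delta)$ without any workers. An $O(1)$-smooth one would give error $O(\sqrt\delta)$ without workers. The bounds do not cover a server that exploits the raw validation samples or special structure in the model.

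**On the Threat Model.** Theorem 1(b) relies on broadcasting, which is the protocol in [1]. A server that sends each worker its own point can train $n$ separate models and obtain error $O(T^{-1/2}+\delta)$. As in Definition 3 of [1], benign submissions may be any unbiased estimates. Those in our attacks need not be per-sample gradients of the loss in Proposition 1.

**Limitations and Future Directions.** Theorem 2 leaves a logarithmic gap. We have normalized the radius, smoothness and gradient noise to constants. The optimal error remains open for exact benign gradients, and for roles that change only every $p>1$ rounds.

## 7 More Related Work

**Byzantine Workers with Changing Roles.** Karimireddy et al. [7] show that aggregation without worker histories can fail to converge. Dorfman et al. [8] tolerate a limited number of role changes. Both concern a Byzantine minority without validation data.

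**Optimization with Inexact Values.** Hiding a random direction behind an inexact oracle is a technique of Singer and Vondrák [9] and Risteski and Li [10]. For smooth convex losses, value errors of order $\varepsilon^{3/2}/\sqrt d$ are known to be tolerable [11, 12]. Algorithm 3 uses this tolerance after reducing the dimension to about $k/\varepsilon^2$. Our lower bounds must also hide the direction from submissions that contain a correct stochastic gradient.

**Other Borrowed Tools.** Gradient oracles that reveal information only rarely appear in Arjevani et al. [13]. Training several learners from gradients at a common point appears in MetaGrad [14]. Algorithm 1 uses multiplicative weights [15] and greedy peeling as in [16]. The subspace update in Algorithm 3 follows online PCA [17].

## 8 Conclusion

In the smooth convex broadcast model with a black-box validation loss, the shift $\delta$ costs more than an additive term. With a permanently benign worker, reaching error $O(\delta)$ takes a number of rounds linear in $n$. Without one, polynomial-budget defenses face a polynomially higher floor. The defenses given here match these limits, up to constants in the first case and logarithms in the second.

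## References

[1] X. Pan, M. Zhang, D. Wu, Q. Xiao, S. Ji, M. Yang. Justinian's GAAvernor: Robust distributed learning with gradient aggregation agent. *USENIX Security*, 2020.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

[3] C. Xie, O. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.

[4] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.

[5] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[6] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.

[7] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

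[8] R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.

[9] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

[10] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[11] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[12] T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

[13] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[14] T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

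[15] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[16] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.

[17] Z. Karnin, E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[19] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

## A Proofs

### A.1 Standard Facts

Besides the Hoeffding and Bernstein inequalities, we use three facts.

**(F1)** [18] If $z_1=0$ and $z_{t+1}=\Pi(z_t-\lambda v_t)$, then $\sum_t\langle v_t,z_t-\theta^*\rangle\le\frac1{2\lambda}+\frac\lambda2\sum_t|v_t|^2$.

**(F2)** [19] Let $U,U'$ be uniform on the unit ball and sphere of a subspace $W$. The projection of $\mathbb E\nabla f(x+\rho U)$ onto $W$ is $\frac{\dim W}\rho\mathbb E[f(x+\rho U')U']$.

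**(F3)** If $w$ is a uniform unit vector in $\mathbb R^D$ and $|e|\le1$, then $\Pr(|\langle w,e\rangle|>u)\le2e^{-Du^2/2}$.

Since $\theta^*$ is interior to $\mathcal X$, we have $\nabla f(\theta^*)=0$ and $f(0)-f^*\le1/2$. By Markov's inequality, expected error $\varepsilon$ implies error $3\varepsilon$.

### A.2 Proof of Theorem 1(a)

**Lemma 1.** *Algorithm 1 has error $8\varepsilon$. It uses at most $21(1+2n\delta/\varepsilon)/\varepsilon^2$ rounds and $O(1/\delta)$ queries per round.*

*Proof.* The credits sum to 1 over at most $b$ workers, so $b\le|M|\le2b$. The round count follows from $b\ge\varepsilon/(2\delta)$. Each round makes $O(b^2)=O(1/\delta)$ queries.

*The set $S$ never becomes empty.* If it did, the contributions of the deleted copies would telescope to $|M|\tilde f(\bar z_M)$. By the deletion rule, their sum would be strictly less than
$$|M|\tilde f(\bar z_M)-2\varepsilon|M|+\varepsilon\sqrt{|M|}\sum_{s=1}^{|M|}s^{-1/2}\le|M|\tilde f(\bar z_M).$$
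This is a contradiction.

*Every counter reaches 3.* Consider the team's potential $\sum_i\exp(-\tau_i/(2b\varepsilon^2))$, which starts at most at $b$. The distinct workers in $S$ hold credit at least $|S|/(2b)$. Their terms are multiplied by $e^{-u}$, where
$$u=\frac{|M|}{2b|S|}\in\Big[\frac1{2|S|},1\Big].$$
Since $1-e^{-u}\ge u/2$, each round multiplies the potential by at most $1-1/(8b)$. After $\lceil20/\varepsilon^2\rceil$ rounds, every member therefore has $\tau_i\ge5-2b\varepsilon^2\ln b$. This is at least 3 because $b\varepsilon\le\varepsilon^2/\delta\le1$.

*The benign worker makes progress.* Let $i$ be the permanently benign worker. Suppose that $i\in S$ and $f(\bar z_M)-f^*\ge6\varepsilon$. We have $z^i-\bar z_S=(|S|-1)(\bar z_S-\bar z_{S-i})$, so convexity gives
$$\begin{aligned}\langle\nabla f(\bar z_S),z^i-\theta^*\rangle&\ge(|S|-1)\big(f(\bar z_S)-f(\bar z_{S-i})\big)+f(\bar z_S)-f^*\\&\ge\mu_i(S)-(4b-1)\delta-f^*\\&\ge f(\bar z_M)-f^*-2\varepsilon-4b\delta+\lambda_S\ \ge\ \lambda_S.\end{aligned}$$
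The update thus decreases $|z^i-\theta^*|^2$ by at least $2\lambda_S^2-\lambda_S^2=\lambda_S^2$ in conditional expectation.

Hence $|z^i-\theta^*|^2+\tau_i$, stopped when first $f(\bar z_M)-f^*<6\varepsilon$, is a nonnegative supermartingale. It starts at most at 1, and ends at least at 3 if it is never stopped. It is therefore stopped with probability at least $2/3$. Selecting the output by $\tilde f$ loses at most $2\delta\le2\varepsilon$. ∎

**Lemma 2.** *Algorithm 2 has expected error at most $5\sqrt\delta+T^{-1/2}$ and makes $O(n(T+1/\delta))$ queries.*

*Proof.* Each move lowers $\tilde f(x)$ by at least $\delta$, so there are $O(1/\delta)$ moves in total. At a broadcast point $x$, the stopping rule and smoothness give, for every $i$,
$$-3\delta<f\big(x+\sqrt\delta(z^i-x)\big)-f(x)\le\sqrt\delta\langle\nabla f(x),z^i-x\rangle+2\delta.$$
By convexity, $f(x)-f^*\le5\sqrt\delta+\langle\nabla f(x),z^i-\theta^*\rangle$. Take $i$ to be the permanently benign worker. By (F1), the last term has expected average at most $T^{-1/2}$. Jensen's inequality finishes the proof. ∎

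Now put $\varepsilon=\max\{\delta,\sqrt{42/T},(84n\delta/T)^{1/3}\}$. If $\varepsilon\le\sqrt\delta$, Algorithm 1 fits in $T$ rounds and $\varepsilon=O(\mathcal R)$. Otherwise $\sqrt\delta=O(\mathcal R)$, and we use Algorithm 2. ∎

### A.3 Proof of the Upper Bounds in Theorem 2

**Lemma 3.** *Algorithm 3 has expected error at most $8(k\delta^2)^{1/5}$.*

*Proof.* Let $\Sigma$ be the sum of all matrices added in Step 3, so $\operatorname{tr}\Sigma\le T$. The range of $\Gamma$ stays orthogonal to $W$. At the end,
$$\Sigma=\Gamma+\sum_j\nu_ju_ju_j^\top,$$
where the $u_j$ are an orthonormal basis of $W$ and $\|\Gamma\|<T/m$. Each added matrix has norm at most 1, so $T/m\le\nu_j\le T/m+1\le2T/m$. It follows that
$$\dim W\le m,\qquad\|\Sigma\|\le2T/m.\tag{1}$$

Let $x_t$ be the iterate and $P_t$ the projection onto $W$ at the start of round $t$. On $\mathbb B$, define $f_t(x)=\mathbb E_Uf(x+\rho U)$ and $g_t=\nabla f_t(x_t)$. The function $f_t$ is convex and $f\le f_t\le f+\rho^2/2$. Since $P_tx_t=x_t$,
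$$f(x_t)-f^*\le\frac\varepsilon2+\langle P_tg_t,x_t-\theta^*\rangle-\langle(I-P_t)g_t,\theta^*\rangle.\tag{2}$$

*The first inner product.* For a unit vector $e$, we have $\mathbb E|\langle U',e\rangle|\le(\dim W)^{-1/2}$. By (F2), the conditional mean of $\hat g$ is therefore within $\delta\sqrt m/\rho$ of $P_tg_t$. Also $|\hat g|\le m(1+2\delta/\rho)\le3m$. By (F1) and $m\le2k/\varepsilon^2$, the expected average of this term is at most
$$3m/\sqrt T+2\delta\sqrt m/\rho\le(3+2\sqrt2)\varepsilon.$$

*The second inner product.* Fix $h$ benign workers in each round. Given the past, the mean of their submissions has expectation $g_t$. Sum over these $Th$ submissions. By Cauchy–Schwarz and (1), the expected average of this term has absolute value at most
$$\mathbb E\frac1{Th}\sum|V_t^i|\,|\langle r_{t,i},\theta^*\rangle|\le\Big(\frac n{Th}\,\mathbb E\langle\theta^*,\Sigma\theta^*\rangle\Big)^{1/2}\le\sqrt{2k/m}\le\sqrt2\,\varepsilon.$$

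Average (2), apply Jensen's inequality, and note that $1/2+3+3\sqrt2<8$. ∎

**Lemma 4.** *Algorithm 4 has expected error at most $12\delta^{1/4}$.*

*Proof.* The function $F=f+\phi$ is convex and 3-smooth, with minimum $f^*$ at $\theta^*$. Since $0$ is always a candidate, $F(x_t)\le F(0)+2\delta<f^*+1$. Define
$$\psi(y)=F(x_t)+\langle\nabla F(x_t),y-x_t\rangle+\tfrac32|y-x_t|^2,$$
so that $\psi\ge F$ on $\mathcal X$. Let $y$ be the point proposed by a benign worker. We claim that $F(x_{t+1})\le\psi(y)+2\delta$.

If $y\in\mathcal X$, this holds because $y$ is a candidate. Otherwise the segment from $x_t$ to $y$ meets the boundary of $\mathcal X$, where $\psi\ge F\ge f^*+1>\psi(x_t)$. Convexity of $\psi$ then gives $\psi(y)\ge f^*+1\ge F(0)$, and $0$ is a candidate.

Since $|\nabla\phi|\le2$, we have $\mathbb E|V+\nabla\phi|^2\le9$. The claim yields
$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\sqrt\delta\,\mathbb E|\nabla F(x_t)|^2+15.5\,\delta.$$
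Summing over $\lceil1/\delta\rceil$ rounds, the average of $\mathbb E|\nabla F(x_t)|^2$ is at most $16\sqrt\delta$. Finally, $f(x_t)-f^*\le F(x_t)-F(\theta^*)\le3|\nabla F(x_t)|$. Apply Jensen's inequality. ∎

The two terms in part (a) are equal at $k=\delta^{-3/4}$. For $k\le\delta^{-3/4}$, Algorithm 3 uses $O(k^2/\varepsilon^6)=O(\delta^{-3})$ rounds. Lemmas 3 and 4 thus prove (a).

For the upper bound in (c), build an $n$-ary tree of depth $T_0=\lceil\delta^{-2}\rceil$ rooted at $0$. Broadcast each internal node $x$ and give it the children $\Pi(x-V^i/\sqrt{T_0})$. The path that always follows a benign worker is a run of projected SGD. By (F1), the mean of its internal nodes has expected error at most $\delta$. Output the path mean with the smallest $\tilde f$, which loses at most $2\delta$. ∎

### A.4 A Decoy Lemma and Two Simple Bounds

In the constructions below, the smoothness constant and the bounds on gradients and submissions are absolute constants. Dividing all losses and submissions by one absolute constant gives the normalization of Section 4.1. This preserves $\delta$-accuracy and changes the error by a constant factor.

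**Lemma 5.** *Let a random secret $\omega$ index continuous losses $f_\omega$, and let $f_0$ be a fixed continuous function. Suppose the submissions at $\theta$ are distributed as $\mathbf V(\theta,\omega,\xi)$, with fresh randomness $\xi$ in each round. Let $\mathbf V_0(\theta,\xi)$ be a reference rule. For each $\omega$, call some points quiet. Assume that for every $\theta$:*

1. *$\Pr(\theta\text{ is not quiet})\le\pi_1$;*
2. *if $\theta$ is quiet, then $|f_\omega(\theta)-f_0(\theta)|\le\delta/2$ and $f_\omega(\theta)-f_\omega^*\ge\Delta$;*
3. *$\Pr(\theta\text{ is quiet and }\mathbf V\ne\mathbf V_0)\le\pi_2$.*

*If $(T+Q+1)\pi_1+T\pi_2\le1/2$, then no defense has error less than $\Delta$.*

*Proof.* Take a smooth $\chi$ with $|\chi|\le1$ and $\chi(u)=u$ for $|u|\le2/3$. The validation loss
$$\tilde f_\omega=f_\omega+\delta\chi\big((f_0-f_\omega)/\delta\big)$$
is $\delta$-accurate and equals $f_0$ in a neighborhood of every quiet point.

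Run the defense against $f_0$ and $\mathbf V_0$. This reference run is independent of $\omega$, and each broadcast is independent of that round's $\xi$. By a union bound, with probability at least $1/2$ all its broadcasts, its queries and its output are quiet, and $\mathbf V=\mathbf V_0$ throughout. On this event the real run with the same randomness is identical, and its output has gap at least $\Delta$. The same probability bound then holds for some fixed $\omega$. ∎

**The bound $\Omega(\delta)$.** Let $f_\pm=\frac\delta4(\theta^{(1)}\mp1)^2$, where $\theta^{(1)}$ is the first coordinate. Their mean is $\delta$-accurate for both. Let $\lfloor n/2\rfloor$ workers always send $\nabla f_+$ and the others $\nabla f_-$. The two instances look identical, and every output has gap at least $\delta/4$ on one of them. This applies to both adversaries and completes Theorem 2(c).

**The bound $\Omega(T^{-1/2})$.** Let $\varepsilon=1/(2\sqrt T)$ and let $w$ be a uniform unit vector in $\mathbb R^D$. Put $f_w=\frac\varepsilon2(1-\langle w,\theta\rangle)^2$ and $f_0=\varepsilon/2$. Call $\theta$ quiet if $|\langle w,\theta\rangle|\le\delta/8$.

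Worker 1 sends $\varepsilon^{-2}\nabla f_w$ with probability $\varepsilon^2$, and zero otherwise. Its second moment is at most 9. All other workers send zero. By (F3), some $D=O(\delta^{-2}\log(T+Q+1))$ gives $(T+Q+1)\pi_1\le1/4$. Lemma 5 applies with $\mathbf V_0=0$, $\pi_2=\varepsilon^2$ and $\Delta=\varepsilon/4$.

### A.5 Proof of Theorem 1(b)

It remains to prove a lower bound $\Omega(\varepsilon)$ for
$$\varepsilon=\min\{\sqrt\delta/8,\ (n\delta/(320T))^{1/3}\}.$$
By the bound $\Omega(\delta)$, we may assume $\varepsilon\ge2\delta$. Put $\gamma=\delta/2$ and $r=4\varepsilon$. Then $\gamma\le\varepsilon/4$ and $r^2\le\gamma/2$.

**The losses.** Let $\varphi_a(u)$ equal $0$ for $u\le0$, $u^2/(2a)$ for $0\le u\le a$, and $u-a/2$ for $u\ge a$. Define the soft maximum
$$\operatorname{sm}_a(u,v)=u+\varphi_a(v-u).$$
It is convex, and is nondecreasing and 1-Lipschitz in each argument. It commutes with adding the same number to both arguments. It lies between $\max(u,v)-a/2$ and $\max(u,v)$.

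Write $\theta=(x,y)\in\mathbb R^n\times\mathbb R^D$, with $D$ as in A.4. Let $\mathbb B_1$ be the unit $\ell_1$ ball of $\mathbb R^n$. For a worker $i$ and a vector $w$ of norm 1 or 0, put
$$G=\tfrac12\sum_j\min(x_j,0)^2,\qquad J=\tfrac12\operatorname{dist}(x,\mathbb B_1)^2-\varepsilon,$$
$$A=\gamma-r\varphi_r(x_i+r),\qquad B=-r\langle w,y\rangle,\qquad Z=\operatorname{sm}_\gamma(A,B),$$
$$f_{i,w}=G+\operatorname{sm}_\varepsilon(J,Z),\qquad f_0=G+\operatorname{sm}_\varepsilon(J,0).$$

*Convexity.* As a function of $x_i$, $A$ has second derivative $-1$ on $(-r,0)$ and is affine on either side. Hence $G+A$ is convex, and so is
$$f_{i,w}=\operatorname{sm}_\varepsilon\big(G+J,\ \operatorname{sm}_\gamma(G+A,G+B)\big).$$

*Smoothness.* We have
$$\nabla f_{i,w}=\nabla G+\nabla J+\varphi_\varepsilon'(Z-J)(\nabla Z-\nabla J).\tag{3}$$
The maps $\nabla G$ and $\nabla J$ are 1-Lipschitz. Also $|\nabla Z|\le r$, and $\nabla Z$ has Lipschitz constant at most $1+4r^2/\gamma\le3$.

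On $\mathcal X$ we have $Z\le8\varepsilon$, so the last term of (3) vanishes where $J>8\varepsilon$. Elsewhere $|\nabla J|^2=2(J+\varepsilon)\le18\varepsilon$, which gives $|\nabla Z-\nabla J|^2/\varepsilon=O(1)$. Differentiating (3) along segments shows that $f_{i,w}$ is $O(1)$-smooth. Its gradient is also $O(1)$.

*The minimum.* Always $f_{i,w}\ge G+J\ge-\varepsilon$. For $|w|=1$, equality holds at $(e_i/2,w/2)\in\mathbb B$, where $G=0$ and $Z\le-\varepsilon=J$.

**Quiet points.** The secret is a uniform worker $i^*$ and an independent uniform unit vector $w$. Call $\theta$ quiet if $|\langle w,y\rangle|\le\delta/8$. As before, $(T+Q+1)\pi_1\le1/4$.

At a quiet point, $|B|\le\varepsilon\gamma\le\gamma/4$ and $A\le\gamma$, so $|Z|\le\gamma$. Hence $|f_{i,w}-f_0|\le\gamma=\delta/2$. Since $f_0\ge-\varepsilon/2$, the optimality gap there is at least $\Delta=\varepsilon/4$.

**Few workers are informative.** If $J\le\gamma$, let $I(\theta)=\{i:x_i\ge\gamma/(2r)\}$. Otherwise let $I(\theta)=\emptyset$. We claim that at quiet points
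$$|\nabla f_{i,w}-\nabla f_{i,0}|\le9\varepsilon\,\mathbf 1[i\in I(\theta)].\tag{4}$$
There are three cases.

- If $J>\gamma$, the last term of (3) vanishes for both functions.
- If $x_i<\gamma/(2r)$, then $A>\gamma-r^2/2-\gamma/2\ge\gamma/4\ge B$. Thus $Z=A$ near $\theta$ for both functions.
- Otherwise, replacing $w$ by $0$ changes $Z$ by at most $\varepsilon\gamma$, and so changes $\varphi'_\varepsilon(Z-J)$ by at most $\gamma$. Here $|\nabla J|\le1$, so (3) changes by at most $2r+\gamma\le9\varepsilon$.

If $J\le\gamma$, write $x=u+v$ with $\|u\|_1\le1$ and $|v|^2\le3\varepsilon$. Each $i\in I(\theta)$ has $\max(|u_i|,|v_i|)\ge\delta/(32\varepsilon)$. Using $\varepsilon^2\le\delta/64$,
$$|I(\theta)|\le\frac{32\varepsilon}\delta+\frac{3072\,\varepsilon^3}{\delta^2}\le\frac{80\varepsilon}\delta.\tag{5}$$

**The submissions.** The true loss is $f_{i^*,w}$. Each worker $i\ne i^*$ sends $\nabla f_{i,0}$. At a quiet point, worker $i^*$ draws $\xi\sim\mathrm{Bernoulli}(\varepsilon^2)$ and sends
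$$\nabla f_{i^*,0}+\xi\varepsilon^{-2}\big(\nabla f_{i^*,w}-\nabla f_{i^*,0}\big).$$
At other points it sends the exact gradient. This is unbiased, and (4) bounds its second moment by a constant.

In the reference rule, every worker $i$ sends $\nabla f_{i,0}$. By (4) and (5), we may take $\pi_2=80\varepsilon^3/(n\delta)\le1/(4T)$. Lemma 5 completes the proof. ∎

### A.6 Proof of Theorem 2(b)

For a small absolute constant $c_0$, put
$$\varepsilon_0=c_0\min\{(k\delta^2/L)^{1/5},(\delta/L)^{1/4}\},\qquad m=\lceil\varepsilon_0^{-2}\rceil,\qquad\varepsilon=m^{-1/2}.$$
Then $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$. By the bound $\Omega(\delta)$, we may assume $\varepsilon\ge\delta$. The hypothesis $L\le\delta^{-1/3}$ gives $\varepsilon L\le c_0$. Hence
$$\max\{8,\ 4\ln(1/\varepsilon)\}\le L\le1/(1024\varepsilon).\tag{6}$$

**The losses.** Let $K=\lfloor k/2\rfloor\ge k/4$. Divide $d=mK$ coordinates into $m$ blocks of size $K$. Independently in each block $j$, choose a uniform coordinate $I_j$ and a uniform sign $\sigma_j$. The secret is the unit vector $w=\varepsilon\sum_j\sigma_je_{I_j}$.

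Put $s=16\max\{\varepsilon^2,\varepsilon^{3/2}/\sqrt K\}$, and let $\operatorname{clip}$ truncate each coordinate to $[-s,s]$. For $t\in[0,1]$, define
$$H_t(u)=\max_{|p|\le s}\{pu-(1-t/2)p^2\},$$
$$\Phi_w(x,t)=\sum_iH_t(x_i-tw_i)-\varepsilon t,\qquad f_w(x)=\min_{t\in[0,1]}\Phi_w(x,t).$$
Let $t^*$ be the smallest minimizing $t$, and put $f_0=\mathbb E_wf_w$.

The function $H_t$ is even and nonnegative, with $H_t(0)=0$ and $H_t'(u)=\operatorname{clip}(u/(2-t))$. The function $\Phi_w$ is a maximum of affine functions of $(x,t)$, so it is convex. The maximizing vector is $p(x,t)=\operatorname{clip}((x-tw)/(2-t))$, and Danskin's theorem gives
$$\partial_t\Phi_w=\tfrac12|p(x,t)|^2-\langle p(x,t),w\rangle-\varepsilon.\tag{7}$$
On $\mathcal X$ we have $|p(x,t)|\le3$, so $|\partial_t\Phi_w|\le9$.

By the minimax theorem,
$$f_w(x)=\max_{p\in[-s,s]^d}\Big\{\langle p,x\rangle-\tfrac12|p|^2-\max\big(\tfrac12|p|^2,\ \langle p,w\rangle+\varepsilon\big)\Big\}.$$
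Thus $f_w$ is the conjugate of a 1-strongly convex function, so it is convex and 1-smooth. Its gradient is the maximizing $p$. By the saddle-point property, $\nabla f_w(x)=p(x,t^*)$. Finally,
$$-\varepsilon t^*\le f_w(x)\le|x|^2/4,\qquad f_w(w)=f_w^*=-\varepsilon.\tag{8}$$

**Lemma 6.** *For each fixed $x\in\mathcal X$, with probability at least $1-e^{-L}$,*
$$t^*\le8\varepsilon\qquad\text{and}\qquad|f_w(x)-f_0(x)|\le C\eta,\quad\text{where }\eta=\varepsilon^{5/2}\sqrt{L/K}+\varepsilon^4L.$$

*Proof.* Put $q=\operatorname{clip}(x/2)$ and $t_0=8\varepsilon$. It suffices to prove the statement with $f_0(x)$ replaced by any deterministic number in $[-1,1]$. Indeed, $|f_w|\le1$, so the mean $f_0(x)$ is then within $C\eta+2e^{-L}\le(C+2)\eta$ of that number.

*Case 1: $|q|^2\ge8\varepsilon$.* Conditional on the $I_j$, Hoeffding's inequality gives
$$\Pr\big(\langle q,w\rangle\ge|q|^2/4\big)\le e^{-|q|^2/(32\varepsilon^2)}\le e^{-1/(4\varepsilon)}\le e^{-L}.$$
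Outside this event, (7) is positive at $t=0$. Then $t^*=0$, and $f_w(x)=\sum_iH_0(x_i)$ is deterministic.

*Case 2: $|q|^2<8\varepsilon$.* We first bound $t^*$. A coordinate with $|x_i|>s/2$ has $|q_i|>s/4$. There are at most $128\varepsilon/s^2\le d/2$ such coordinates. Now
$$-\langle p(x,t_0),w\rangle=\varepsilon\sum_j\operatorname{clip}\Big(\frac{8\varepsilon^2-\sigma_jx_{I_j}}{2-t_0}\Big).$$
Given $I_j$, each clipped term has nonnegative mean, because clipping is odd and nondecreasing. If $|x_{I_j}|\le s/2$, no truncation occurs, since $8\varepsilon^2\le s/2$, and the mean is at least $4\varepsilon^2$. The expected number of such $j$ is at least $m/2$. The whole expression therefore has mean at least $2\varepsilon$.

By Hoeffding's inequality and $s^2\le256\varepsilon^3$, it exceeds $\varepsilon$ except with probability
$$e^{-\varepsilon^2/(2s^2)}\le e^{-1/(512\varepsilon)}\le e^{-2L}.$$
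When it exceeds $\varepsilon$, (7) is positive at $t_0$, and so $t^*\le t_0$.

Next fix $t\le t_0$. Up to a deterministic term, $\Phi_w(x,t)$ is the sum of the independent variables
$$Y_j=H_t(x_{I_j}-\sigma_jt\varepsilon)-H_t(x_{I_j})-H_t(-\sigma_jt\varepsilon).$$
The last summand is deterministic because $H_t$ is even. For all $u$, we have $|H_t'(x_i+u)-H_t'(u)|\le\min(|x_i|,2s)=2|q_i|$. Integrating over an interval of length $t\varepsilon\le8\varepsilon^2$ gives $|Y_j|\le16\varepsilon^2|q_{I_j}|$. Consequently
$$|Y_j|\le16\varepsilon^2s,\qquad\sum_j\mathbb EY_j^2\le256\varepsilon^4|q|^2/K\le2048\,\varepsilon^5/K.$$

Bernstein's inequality shows that, except with probability $2e^{-3L}$,
$$|\Phi_w(x,t)-\mathbb E\Phi_w(x,t)|=O\big(\varepsilon^{5/2}\sqrt{L/K}+\varepsilon^2sL\big)=O(\eta).$$
The last step uses the definition of $s$ and $\varepsilon L\le1$.

Take a union bound over the multiples of $\varepsilon^4$ in $[0,t_0]$. By (6), there are at most $\varepsilon^{-4}\le e^L$ of them. Since $|\partial_t\Phi_w|\le9$, the estimate extends to all $t\le t_0$. Thus $t^*\le t_0$ and $f_w(x)$ is within $O(\eta)$ of $\min_{t\le t_0}\mathbb E\Phi_w(x,t)$, except with probability $3e^{-2L}\le e^{-L}$. ∎

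**Quiet points.** Call $x$ quiet if the conclusions of Lemma 6 hold. We have $\eta\le(2c_0^{5/2}+c_0^4)\delta$, so $C\eta\le\delta/2$ for small $c_0$. By (8), the gap at a quiet point is at least $\varepsilon-8\varepsilon^2\ge\varepsilon/2$.

**The submissions.** Fix a quiet point $x$, and put $q(u)=\operatorname{clip}(x/(2-u))$ for $u\in[0,1]$. This curve does not depend on $w$. It is Lipschitz, with $|q'(u)|\le2$ almost everywhere. The vector $p(x,t^*)-q(t^*)$ is supported on the coordinates $I_j$, with entries $v_j$ satisfying $|v_j|\le t^*\varepsilon\le8\varepsilon^2$. Therefore
$$\nabla f_w(x)=q(0)+\int_0^{t^*}q'(u)\,du+\sum_jv_je_{I_j}.\tag{9}$$

Form $h$ teams of $2K$ workers. Any remaining workers send zero. In each round and each team, one uniformly random member is benign. Independently, each team tosses a fair coin to generate a menu of $2K$ vectors.

- **Heads.** Draw $u$ uniformly from $[0,1]$. The menu has $K$ copies of $q(0)$ and $K$ copies of $q(0)+2q'(u)$. The benign worker sends the latter if $u\le t^*$, and the former otherwise.
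- **Tails.** Draw a uniform block $j$. The menu consists of $q(0)\pm16e_i$ for all $i$ in that block. The benign worker sends $q(0)+16\zeta e_{I_j}$, where $\zeta$ is a random sign with mean $v_j/(8\varepsilon^2)$.

Since $m\varepsilon^2=1$, the benign submission has mean (9). Every menu entry has norm at most 17. The Byzantine members submit the remaining entries in uniformly random order. At points that are not quiet, benign workers send the exact gradient and the others send zero.

Whichever entry the benign worker chooses, its position is uniform. At a quiet point, the server therefore sees a uniformly random ordering of each menu, and the menus' distribution does not depend on $w$. Take this distribution as $\mathbf V_0$.

Lemma 5 now applies with $\pi_2=0$, $\pi_1=e^{-L}=(\delta/N)^4$ and $\Delta=\varepsilon/2$, because $(N+1)(\delta/N)^4\le1/2$. Rescaling as in A.4 completes the proof. ∎
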